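# Defect one: Almost greedy systems that are far from every matroid

Claude

*Autonomous unpublished manuscript*

**Abstract**

An independence system has *defect* at most $k$ if the maximal independent subsets of each set differ in size by at most $k$. Equivalently, the greedy algorithm never loses more than $k$ times the largest weight. Matroids have defect zero, and the trioids of Kabadi and Punnen have defect at most one. We show that defect one does not force a system to be close to a matroid. For such systems of rank $r\ge2$, the largest possible distance from the rank function to the nearest matroid rank function is exactly $\lfloor r/2\rfloor$, the same as for arbitrary independence systems. On $n$ elements the largest distance is $\Theta(n)$, even if all submodular functions are allowed. We also construct a family at distance $\Omega(n^{1/4})$ whose polytope is given by the rank inequalities, and on which the greedy algorithm becomes exact when four decisions are postponed. In the positive direction, any two systems of defect at most $k$ have a common independent set of size $\tau-O(k^{1/4}\tau^{3/4})$, where $\tau$ is Edmonds' min-max bound.

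*Key words:* Matroid, greedy algorithm, stability, almost submodular function, matroid intersection

## 1. Introduction

Let $(E,\mathcal F)$ be an independence system on $n$ elements, with rank function $f(A)=\max\{|I|: I\subseteq A,\ I\in\mathcal F\}$. Given $w:E\to\mathbb R$, we wish to maximize $w[I]=\sum_{e\in I}w(e)$ over $I\in\mathcal F$. The greedy algorithm scans the elements of positive weight from heaviest to lightest and accepts each one that preserves independence. It is optimal for every $w$ exactly when the system is a matroid [6].

Kabadi and Punnen [10] asked what is gained by deciding on several elements at once. Their 3-step greedy algorithm cuts the sorted list into triples and adds the best feasible subset of each. They call the systems on which it is always optimal *trioids*. They showed that the rank function of a trioid violates submodularity by at most one, and they asked for natural examples beyond matroids. We shall see that, on a trioid, two maximal independent subsets of a set differ in size by at most one.

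This raises a basic question about generalizations of this kind. *If a system misses the matroid axioms by a single element, is it a small perturbation of a matroid?* If so, such generalizations could never produce an essentially new structure. We measure distance by the largest difference between rank functions, and prove the following.

1. Every finite metric space gives a system of defect at most one. In rank $r$, some of these are at distance $\lfloor r/2\rfloor$ from the matroids. No independence system of rank $r$ is farther (Theorem 6).
2. Those examples have very large ground sets. A second, probabilistic construction has defect one and distance $\Omega(n)$ from all submodular functions. This is the largest possible order (Theorem 10).
3. An explicit family has defect one, a polytope given by the rank inequalities, and an exact greedy algorithm that postpones four decisions. Its distance from the submodular functions is still $\Omega(n^{1/4})$ (Theorem 11).
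4. Although no matroid need be near, Edmonds' intersection theorem [7] holds up to a lower-order error for all systems of bounded defect (Theorem 12).

The defect is the additive counterpart of the rank quotient of Jenkyns [9] and of Korte and Hausmann [12]. Approximation of a system by a matroid contained in it was studied by Milgrom [13] and by de Vries and Vohra [5]. Our lower bounds apply to all matroids on $E$.

The closest earlier results concern set functions. Kalton and Roberts [11] proved that an approximately modular function is within a constant of a modular one. Chierichetti, Dasgupta and Kumar [4] showed that a function violating submodularity by at most one is within $O(n^2)$ of a submodular function, and can be at distance $\Omega(\sqrt n)$. Their example is not monotone and takes exponentially large negative values, so it does not address rank functions. Like them, we certify distance by averaging submodular inequalities. Other borrowed ideas are credited where they are used.

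## 2. Notations and Basic Definitions

We write $A+e$ for $A\cup\{e\}$. For $Y\in\mathcal F$ let $\operatorname{sp}(Y)=Y\cup\{e: Y+e\notin\mathcal F\}$. This set grows with $Y$. Moreover, $Y$ is a maximal independent subset of $A$ exactly when $Y\subseteq A\subseteq \operatorname{sp}(Y)$.

**Definition 1.** *The defect of $(E,\mathcal F)$ is the least $k$ such that $f(\operatorname{sp}(Y))\le |Y|+k$ for all $Y\in\mathcal F$.*

**Definition 2.** *Let $d(\mathcal F)$ be the infimum of $\max_{A\subseteq E}|f(A)-g(A)|$ over all submodular $g:2^E\to\mathbb R$. Let $d_M(\mathcal F)\ge d(\mathcal F)$ be the same quantity with $g$ restricted to matroid rank functions.*

**Observation 1.** *The defect is at most $k$ if and only if, for all $w\ge0$ and all ways of breaking ties, the greedy solution is within $k\max_e w(e)$ of the optimum. In that case*
$$f(A)+f(B)\ge f(A\cup B)+f(A\cap B)-k\qquad(A,B\subseteq E).\tag{1}$$

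**Proof.** Let $1,\dots,m$ be the elements of positive weight in scanning order, and read $w(m+1)$ as $0$. Put $E_i=\{1,\dots,i\}$. The greedy solution $Y$ meets each $E_i$ in a maximal independent subset of $E_i$. So if the defect is at most $k$, every $X\in\mathcal F$ satisfies
$$w[X]-w[Y]=\sum_{i\le m}\big(w(i)-w(i+1)\big)\big(|X\cap E_i|-|Y\cap E_i|\big)\le k\max_e w(e).$$
For the converse, given $Y\in\mathcal F$, let $w$ be the indicator of $\operatorname{sp}(Y)$ and scan $Y$ first.

For (1), extend a largest independent subset of $A\cap B$ to a maximal independent subset $Y$ of $A\cup B$. Then $f(A)+f(B)\ge|Y\cap A|+|Y\cap B|=|Y|+f(A\cap B)$, and $|Y|\ge f(A\cup B)-k$. ■

**Observation 2.** *A trioid has defect at most one.*

**Proof.** Theorem 5 of [10] states the following. If $X,Y\in\mathcal F$, $|X|>|Y|$ and $X\subseteq\operatorname{sp}(Y)$, then $|Y|\equiv1\pmod 3$, and $Y-i+j+p\in\mathcal F$ for all $i\in Y$ and distinct $j,p\in X-Y$.

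Suppose that $|X|\ge|Y|+2$ here, and take $i\in Y-X$. The set $Y-i+j+p$ has size $2$ modulo $3$, so a third element of $X-Y$ can be added to it. Put weight $5$ on $Y$, weight $2$ on $X-Y$ and weight $-1$ elsewhere. The set just obtained is heavier than $Y$, but the 3-step greedy algorithm returns $Y$. ■

**Observation 3.** *If $g$ is submodular, $g_1\le g\le g_2$, and $g_1$ is nondecreasing, then some nondecreasing submodular function also lies between $g_1$ and $g_2$.*

**Proof.** Take $A\mapsto\min\{g(B):B\supseteq A\}$. ■

In all lower bounds we may therefore assume that $g$ is nondecreasing.

## 3. Distance in Terms of the Rank

Let $E$ be a finite metric space and $r$ a positive integer. For an integer $j\ge0$, let $\nu_j(A)$ be the least number of sets of diameter at most $3^j$ that cover $A$. Define
$$\mathcal F_r=\{I\subseteq E:\ |I|\le r,\ \ |I|\le \nu_j(I)+j\ \text{ for all } j\ge0\}.$$

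**Theorem 4.** *$(E,\mathcal F_r)$ is an independence system of defect at most one.*

**Proof.** Deleting a point cannot increase $|I|-\nu_j(I)$, so $\mathcal F_r$ is an independence system.

Let $X,Y\in\mathcal F_r$ with $X\subseteq\operatorname{sp}(Y)$. We may assume $|Y|<r$ and $X\not\subseteq Y$. For each $x\in X-Y$, the set $Y+x$ violates the constraint for some $j=j(x)$. Hence
$$|Y|\ge \nu_j(Y+x)+j\ge \nu_j(Y)+j\ge|Y|,$$
and $\nu_j(Y+x)=\nu_j(Y)=|Y|-j$. In an optimal cover of $Y+x$, a set containing $x$ must therefore meet $Y$. So $x$ is within distance $3^j$ of $Y$.

Now let $j$ be the largest of the numbers $j(x)$. Cover $Y$ by $|Y|-j$ sets of diameter at most $3^j$. Their $3^j$-neighbourhoods cover $X$ and have diameter at most $3^{j+1}$. Thus $|X|\le(|Y|-j)+(j+1)=|Y|+1$. ■

We apply this to $E=(\mathbb Z/N\mathbb Z)^m$, $N\ge2$, where the distance is the largest cyclic distance in any coordinate. Let $e_1,\dots,e_m$ be the unit vectors. A *cube* is a set $v+\{0,1\}^m$, and a *line* is a set $\{v+te_i:0\le t<N\}$.

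**Lemma 5.** *Let $g$ be nondecreasing and submodular, with value at most $M$ on every cube. Then on some line its value is at most $M+\frac Nm\big(M-g(\emptyset)\big)$.*

**Proof.** Let $Q_i=\{0,1\}^i\times\{0\}^{m-i}$, and let $a_i$ be the average of $g(v+Q_i)$ over $v\in E$. Then $g(\emptyset)\le a_0\le\dots\le a_m\le M$. Choose $i$ with $a_i-a_{i-1}\le(M-g(\emptyset))/m$.

Put $B_t=v+te_i+Q_{i-1}$, so that $B_t\cup B_{t+1}$ is a translate of $Q_i$. For $0\le t\le N-2$, submodularity gives
$$g(B_0\cup\dots\cup B_{t+1})-g(B_0\cup\dots\cup B_t)\le g(B_t\cup B_{t+1})-g(B_t).$$
Sum over $t$ and average over $v$. The average of $g(B_0\cup\dots\cup B_{N-1})$ is then at most $a_{i-1}+(N-1)(a_i-a_{i-1})$. Each of these unions contains a line. ■

We can now prove the first of our two main results.

**Theorem 6.** *Let $r\ge2$.*

*(1) Every independence system of rank $r$ has $d_M\le\lfloor r/2\rfloor$ and $d\le(r-1)/2$, and admits a submodular $g$ with $f\le g\le rf$.*

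*(2) For each $\epsilon\in(0,1)$ there is a system of rank $r$ and defect one with $d_M=\lfloor r/2\rfloor$ and $d\ge(r-1-\epsilon)/2$, which admits no submodular $g$ with $f\le g\le(r-\epsilon)f$.*

**Proof.** (1) Let $E'=\{e:\{e\}\in\mathcal F\}$. If $A$ meets $E'$, then $1\le f(A)\le\min\{|A\cap E'|,r\}$. Otherwise $f(A)=0$. So the matroid rank function $\min\{|A\cap E'|,\lceil r/2\rceil\}$ is within $\lfloor r/2\rfloor$ of $f$. For the other two claims use $\frac{r+1}2\chi$ and $r\chi$, where $\chi(A)=\min\{|A\cap E'|,1\}$.

(2) Take $N=r(3^r+1)$, and choose $m$ with $r/(1+N/m)>r-\epsilon$. Consider $\mathcal F_r$ on $(\mathbb Z/N\mathbb Z)^m$. A cube has diameter $1$, and hence rank $1$. A line contains $r$ points at mutual distances greater than $3^r$. These points form an independent set, so a line has rank $r$.

Let $g$ be nondecreasing and submodular with $|f-g|\le D$. Lemma 5 gives
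$$r-D\le1+D+\tfrac Nm(1+2D).$$
Thus $1+2D\ge r/(1+N/m)>r-\epsilon$, which is the bound on $d$. For a matroid, $D$ may be taken to be an integer, so $2D\ge r-1$ and $D\ge\lfloor r/2\rfloor$. In particular the system is not a matroid, and its defect is exactly one.

Finally, if $f\le g\le\lambda f$, then $g(\emptyset)=0$ and Lemma 5 gives $r\le\lambda(1+N/m)$. Hence $\lambda>r-\epsilon$. ■

## 4. Distance in Terms of the Ground Set

In this section and the next, $V$ is a union of $s$ disjoint *pairs*. For $S\subseteq V$, let $p(S)$ be the number of pairs contained in $S$, and put $u(S)=|S|-s$. We call $S+a$ and $S+b$ *twins* if $\{a,b\}$ is a pair disjoint from $S$. For a function $h$ on $2^V$, write
$$\Delta h(X,Y)=h(X\cup Y)+h(X\cap Y)-h(X)-h(Y).$$
Let $\alpha=|X-Y|$ and $\beta=|Y-X|$, and let $\mu\le\min\{\alpha,\beta\}$ count the pairs that meet both $X-Y$ and $Y-X$. Then
$$\Delta (u^2)(X,Y)=2\alpha\beta,\qquad \Delta p(X,Y)=\mu.\tag{2}$$

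Let $\mathbf T$ contain one uniformly random element of each pair. Let $\mathbf P$ contain both elements of each pair or neither, each with probability $1/2$. Different pairs are treated independently. Since $u(\mathbf P)$ is a sum of $s$ random signs, it has mean $0$, second moment $s$ and fourth moment at most $3s^2$.

**Lemma 7.** *If $\Delta G(X,Y)\le0$ for all twins $X,Y$, then $\mathbb E\,G(\mathbf P)\le\mathbb E\,G(\mathbf T)$.*

**Proof.** Switch the pairs one at a time from the rule for $\mathbf T$ to the rule for $\mathbf P$. Given the choices on the other pairs, a switch changes the expectation by $\frac12\Delta G(X,Y)$ for some twins $X,Y$. ■

**Lemma 8.** *Let $\sigma$ be a nonnegative function on $\mathcal W\subseteq2^V$, and call $S\in\mathcal W$ tight if $\sigma(S)=0$. Suppose that any two tight sets $X,Y$ satisfy $X\cup Y\in\mathcal W$ and $\sigma(X\cup Y)\le1$, and that $X\cup Y$ is tight unless $X,Y$ are twins. If tight sets exist, then there is either one maximal tight set, or there are two and they are twins. In both cases the union $U$ of all tight sets lies in $\mathcal W$ and has $\sigma(U)\le1$.*

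**Proof.** Any two distinct maximal tight sets must be twins. Three sets $X,Y,Z$ cannot be pairwise twins, because $Y$ and $Z$ would then differ in four elements. ■

Let $q$ be a large integer, $s=q^2$ and $H=100q$. Define
$$\mathcal W=\{S:|u(S)|\le H\},\qquad \varphi(u)=4Hu-\tfrac12u(u+1),$$
$$h(S)=16H^2+\varphi(u(S))+2p(S),\qquad R=16H^2+\varphi(H)-s .$$
By (2), $\Delta h=2\mu-\alpha\beta$. This equals $1$ for twins and is at most $0$ otherwise. We have $R+s\le20H^2$. From $\varphi(u)-\varphi(u-1)=4H-u$ we also get
$$\begin{aligned}h(S)&\ge11H^2&&\text{if } S\in\mathcal W,\\ h(S)&\le R&&\text{if } |u(S)|\le H/2,\\ h(S)&\ge R+s+2&&\text{if } H<u(S)\le3H.\end{aligned}\tag{3}$$

The function $h$ violates the conclusion of Lemma 7 by $s/2$, and it is $O(s)$ on $\mathcal W$. We want to realize it, approximately, by the ranks of subsets of a ground set of size $O(s)$. The next lemma supplies the subsets. It uses random conjunctions of $\sqrt s$ variables, a device due to Talagrand [14]. For a map $\pi$, write $\operatorname{col}(Z)=|Z|-|\pi(Z)|$.

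**Lemma 9.** *There is an absolute constant $C$ such that, for all large $q$ and every set $E$ of size $n\ge Cs$, there are a finite set $\Omega$, subsets $Z_S\subseteq\Omega$ for $S\subseteq V$, and a map $\pi:\Omega\to E$ with the following properties.*

*(a) $Z_\emptyset=\emptyset$, and $Z_X\cap Z_Y=Z_{X\cap Y}$ for all $X,Y$. For twins, $Z_X\cup Z_Y=Z_{X\cup Y}$.*

*(b) $|Z_S|\le H^2$ if $u(S)<-H$.*

*(c) $|Z_S-Z_X|\ge22H^2$ if $S$ is a union of pairs, $|u(S)|\le H/2$ and $|S-X|\ge q/10^4$.*

*(d) $\operatorname{col}(Z_X\cup Z_Y)\le s/20$ if $u(X),u(Y)\le H$.*

**Proof.** Let $|\Omega|=\lfloor2^qe^{100}s\rfloor$. Independently for each $\omega\in\Omega$, form $Q_\omega\subseteq V$ by choosing $q$ distinct pairs and one element of each, all uniformly at random. Put $Z_S=\{\omega:Q_\omega\subseteq S\}$. No $Q_\omega$ contains a pair, so (a) holds.

We use two Chernoff bounds for a binomial variable $\xi$:
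$$\Pr(\xi\ge t)\le2^{-t}\ \text{ for } t\ge6\,\mathbb E\xi,\qquad \Pr(\xi\le\mathbb E\xi/2)\le e^{-\mathbb E\xi/8}.$$
Maclaurin's inequality says that the average product of $q$ entries of a list of nonnegative numbers is at most the $q$-th power of their mean. Apply it to the fractions of each pair that lie in $S$. This gives
$$\Pr(Q_\omega\subseteq S)\le\big(|S|/2s\big)^q\le2^{-q}e^{u(S)/q}.$$
Thus $\mathbb E|Z_S|\le s$ if $u(S)<-H$, and $\mathbb E|Z_S|\le e^{200}s$ if $u(S)\le H$. There are $4^s$ sets $S$. So with probability $1-o(1)$, property (b) holds and $|Z_S|\le Ks$ whenever $u(S)\le H$, where $K=6e^{200}$.

Let $S,X$ be as in (c). The set $S$ consists of $j\ge(s-50q)/2$ pairs. For large $q$,
$$\Pr(Q_\omega\subseteq S)\ge\Big(\frac{j-q}s\Big)^q\ge2^{-q}\Big(1-\frac{52}q\Big)^q\ge2^{-q}e^{-53}.$$
Condition on $Q_\omega\subseteq S$ and apply Maclaurin's inequality to these $j$ pairs. The conditional probability of $Q_\omega\subseteq X$ is at most
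$$\big(|S\cap X|/|S|\big)^q\le e^{-q|S-X|/2s}\le1-10^{-5}.$$
Hence $\mathbb E|Z_S-Z_X|\ge\frac12e^{47}10^{-5}s\ge44H^2$, and (c) fails with probability at most $16^se^{-5H^2}=o(1)$. Fix sets $Z_S$ with all these properties.

Now choose $\pi$ uniformly at random. For $|Z|\le2Ks$, reveal the images of the elements of $Z$ one at a time. Each repeats an earlier image with conditional probability at most $2K/C$. Thus
$$\Pr\big(\operatorname{col}(Z)>s/20\big)\le2^{2Ks}(2K/C)^{s/20}<16^{-s}$$
if $C$ is large enough. A union bound over $X,Y$ gives (d). ■

This brings us to the second main result.

**Theorem 10.** *There is a constant $c>0$ such that, for every sufficiently large $n$, some independence system of defect one on $n$ elements has $d(\mathcal F)\ge cn$.*

**Proof.** Apply Lemma 9 with $q=\lfloor\sqrt{n/C}\rfloor$, and put $A_S=\pi(Z_S)$. For $I\subseteq E$ and $Z\subseteq\Omega$, let
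$$\ell_I(Z)=|I\cap\pi(Z)|+\operatorname{col}(Z)=|Z|-|\pi(Z)-I|.$$
The last expression shows that $\ell_I$ is nondecreasing, supermodular and at most $|Z|$. Charging overlaps against a capacity in this way follows the matroid construction of Balcan and Harvey [2]. Define
$$\mathcal F=\{I\subseteq E:\ |I|\le R,\ \ \ell_I(Z_S)\le h(S)\text{ for all }S\in\mathcal W\}.$$
This family is closed under taking subsets. It contains $\emptyset$ by (d) and (3).

**Step 1: Lemma 8 applies to $\sigma(S)=h(S)-\ell_I(Z_S)$ for each $I\in\mathcal F$.** Let $X,Y\in\mathcal W$ be tight. By (d), supermodularity and (a),
$$R+s\ \ge\ \ell_I(Z_X\cup Z_Y)\ \ge\ h(X)+h(Y)-\ell_I(Z_{X\cap Y}).\tag{4}$$
If $X\cap Y\notin\mathcal W$, then by (b) and (3) the right side is at least $21H^2>R+s$. So $X\cap Y\in\mathcal W$.

It follows that $u(X\cup Y)\le3H$, and that the right side of (4) is at least $h(X\cup Y)-\Delta h(X,Y)$. The last line of (3) now forces $X\cup Y\in\mathcal W$. Since $Z_{X\cup Y}\supseteq Z_X\cup Z_Y$, we obtain $\sigma(X\cup Y)\le\Delta h(X,Y)$, as required.

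**Step 2: The defect is at most one.** It suffices to consider $I\in\mathcal F$ with $|I|<R$. Let $U$ be the union of its tight sets, with $U=\emptyset$ if there are none. An element that cannot be added to $I$ lies in $A_S$ for some tight $S$. Hence
$$\operatorname{sp}(I)\subseteq I\cup A_U.\tag{5}$$
If $U=\emptyset$, then $\operatorname{sp}(I)=I$. Otherwise Lemma 8 gives $U\in\mathcal W$ and
$$|I\cap A_U|\ge h(U)-\operatorname{col}(Z_U)-1.\tag{6}$$
Every independent set has at most $h(U)-\operatorname{col}(Z_U)$ elements in $A_U$. So $f(\operatorname{sp}(I))\le|I|+1$.

**Step 3: If $S$ is a union of pairs and $|u(S)|\le H/2$, then $f(A_S)\ge h(S)-s/8$.** Let $I$ be a maximal independent subset of $A_S$. If $|I|=R$, the claim follows from (3). Otherwise let $U$ be as in Step 2. By (5) and (d),
$$R>|I|\ge|A_S-A_U|\ge|Z_S-Z_U|-\operatorname{col}(Z_S\cup Z_U)\ge|Z_S-Z_U|-s .$$
Property (c) therefore forces $|S-U|<q/10^4$. In particular $U\ne\emptyset$. On $[-H,H]$ the function $\varphi$ increases in steps of at most $5H$, so
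$$h(U)\ge h(S)-(5H+2)|S-U|\ge h(S)-s/20-q.$$
By (6) and (d), $|I|\ge h(S)-s/10-q-1$. This proves the claim for large $q$.

**Step 4: The distance.** If $u=u(S)$ satisfies $|u|>H/2$, then
$$h(S)\le16H^2+4H|u|+2s\le73u^2\le292u^4/H^2 .$$
With Step 3, this shows that $f(A_S)\ge h(S)-s/8-292\,u(S)^4/H^2$ for every union of pairs $S$. We have $\mathbb E\,h(\mathbf P)=16H^2+s/2$ and $292\cdot3s^2/H^2<s/8$. Consequently
$$\mathbb E f(A_{\mathbf P})\ge16H^2+s/4,\qquad\text{whereas}\qquad f(A_{\mathbf T})\le h(\mathbf T)=16H^2 .$$

Let $g$ be nondecreasing and submodular. For twins $X,Y$, property (a) gives $A_X\cup A_Y=A_{X\cup Y}$ and $A_X\cap A_Y\supseteq A_{X\cap Y}$. So Lemma 7 applies to $G(S)=g(A_S)$, and $\mathbb E\,g(A_{\mathbf P})\le\mathbb E\,g(A_{\mathbf T})$. It follows that $\max|f-g|\ge s/8=\Omega(n)$. In particular, the defect is not zero. ■

By Theorem 6(1), the distance never exceeds $n/2$. Thus Theorem 10 is best possible up to the constant $c$, which is very small in our proof.

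## 5. An Exact Greedy Algorithm and Its Polytope

One might hope that closeness to a matroid returns if we also require an exact algorithm of greedy type and the polytope description familiar from matroids. We show that it does not. Write $x(A)=\sum_{e\in A}x_e$, and let
$$\mathbb P=\{x\ge0: x(A)\le f(A)\text{ for all }A\subseteq E\}.$$
Defect one alone does not make $\mathbb P$ integral.

**Example 1.** Let the maximal independent sets be $\{1,2\},\{1,3\},\{2,3\},\{4\}$. The three heaviest elements always contain an optimal solution, so this is a trioid. The point $(\frac12,\frac12,\frac12,\frac12)$ lies in $\mathbb P$ but violates the valid inequality $x_1+x_2+x_3+2x_4\le2$. Thus Theorem 16 of [10], which we do not use, does not hold as stated.

Let $s\ge2$ and $E=V\times\{1,\dots,8s+1\}$. The *type* of an element is its first coordinate, and $\hat S$ denotes the set of elements whose type lies in $S$. We now set
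$$h(S)=8s|S|-2|S|(|S|-1)+4p(S)+\max\{u(S),0\}.$$
This function is strictly increasing, and $h(\emptyset)=0$. Put $\sigma_x(S)=h(S)-x(\hat S)$, and identify sets with their incidence vectors. Let
$$\mathcal F=\{I\subseteq E:\sigma_I(S)\ge0\text{ for all }S\subseteq V\}.$$

By (2), $\Delta\sigma_x=\Delta h=4\mu-4\alpha\beta+\kappa$, where $\kappa$ comes from the last term of $h$ and $0\le\kappa\le\min\{\alpha,\beta\}$. For incomparable $X,Y$, this equals $1$ for twins of size $s$, equals $0$ for other twins, and is at most $-3$ in all other cases. For $I\in\mathcal F$ and $\sigma=\sigma_I$, Lemma 8 therefore applies with $\mathcal W=2^V$, and two further facts follow.

(i) If $X,Y$ are tight and are not twins of size $s$, then $X\cup Y$ and $X\cap Y$ are tight.

(ii) If $X$ is tight, and $T$ is incomparable with $X$ and not its twin, then $\sigma_I(T)\ge3$.

The algorithm below uses the types and the function $h$. All its decisions are final when made, except those on at most four marked elements.

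**Algorithm 1: The Greedy Algorithm with Four Postponed Decisions**

1. Run the greedy algorithm, with output $Y$. Mark the following elements as they are scanned, if they occur:
   - $i_1$, whose acceptance first makes a set of $s-1$ types tight (fix such a set $S$);
   - $i_2$, the first element rejected after $i_1$ whose type is outside $S$;
   - $i_3$, the first element rejected after $i_2$ whose type is paired with that of $i_2$;
   - $i_4$, whose acceptance first makes a set of more than $s$ types tight.
2. Output the heaviest independent set that agrees with $Y$ on all unmarked elements.

**Theorem 11.** *This system has $n=2s(8s+1)$ elements, defect one, and $d(\mathcal F)=\Omega(n^{1/4})$. Algorithm 1 is optimal on it for every weight function, and $\mathbb P$ is the convex hull of its independent sets.*

**Proof.** For $I\in\mathcal F$, the union $U$ of the tight sets satisfies $\sigma_I(U)\le1$ and $\operatorname{sp}(I)\subseteq I\cup\hat U$. As before, the defect is at most one.

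An independent set has at most $8s$ elements of each type. So if $I$ is maximal in $\hat S$, then $S\subseteq U$. This gives $h(S)-1\le f(\hat S)\le h(S)$. Direct calculation and Hölder's inequality give
$$\mathbb E\,h(\mathbf P)-\mathbb E\,h(\mathbf T)=\tfrac12\mathbb E|u(\mathbf P)|\ge\frac{s^{3/2}}{2\sqrt{3s^2}}=\sqrt{s/12}.$$
By Lemma 7, $2d(\mathcal F)\ge\sqrt{s/12}-1$.

To see that the defect is nonzero for every $s$, take twins $S+a,S+b$ of size $s$. Order $S$ arbitrarily and give each of its types as many elements as the corresponding increment of $h$, treating $a$ and $b$ each as the next type after $S$. Choose $S$ with $p(S)=0$, so that these increments are at most $8s$. Since $h$ is submodular on $2^{S+a}$ and on $2^{S+b}$, the resulting set $I$ satisfies the constraints of all their subsets. For $S'\subseteq S$ with $S'\ne S$, the constraint of $S'+a+b$ holds because adding $a$ and then $b$ to $S'$ increases $h$ each time by at least $h(S+a)-h(S)$. Finally $\sigma_I(S+a+b)=1$. So $I$ is independent, and it is maximal among sets with types in $S+a+b$. By (ii), one element with type in $S$ can be exchanged for one of type $a$ and one of type $b$. Hence the defect is one.

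For the remaining claims, let $x\in\mathbb P$. Then $0\le x\le1$ and $\sigma_x\ge0$. It suffices to show that the output has weight at least $w\cdot x$.

Number the elements of positive weight $1,\dots,m$ in scanning order, and let $m+1$ denote a dummy of weight $0$. Let $Y_j$ be the greedy set at time $j$, that is, after element $j$ is scanned. Let $D_j$ be the set of types rejected so far. With $\varepsilon_j=x(\{1,\dots,j\})-|Y_j|$ we have
$$w\cdot x-w[Y]\le\sum_{j\le m}\big(w(j)-w(j+1)\big)\varepsilon_j.\tag{7}$$
If $D_j\subseteq T$, then all scanned elements outside $\hat T$ were accepted. Hence
$$\varepsilon_j\le\sigma_{Y_j}(T)-\sigma_x(T).\tag{8}$$

Tight sets stay tight, and each type in $D_j$ lies in a set that is tight at time $j$. Call $j$ *critical* if no single such set contains $D_j$. At other times $\varepsilon_j\le0$ by (8). If no time is critical, we are done.

Suppose that some time is critical. By Lemma 8 and (i), the maximal tight sets at that time are twins $S+a,S+b$ of size $s$, and both $a$ and $b$ have been rejected. Their union is not tight and $\Delta h=1$, so $S$ is tight.

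Put $i_4=m+1$ if $i_4$ does not occur. From time $i_4$ on, there is only one maximal tight set, so no time is critical. At time $i_4-1$ the maximal tight sets are still $S+a$ and $S+b$. By (ii),
$$\text{every set tight before time } i_4\text{ is } S+a,\ S+b,\text{ or a subset of }S.\tag{9}$$
Thus $S$ is the set fixed by the algorithm, and the type of $i_1$ lies in $S$.

Before time $i_4$, type $a$ is rejected only once $S+a$ is tight. After that no type in $S$ is accepted, so such a rejection comes after $i_1$. The same holds for $b$. Exchanging names if necessary, $i_2$ and $i_3$ are the first rejected elements of types $a$ and $b$. We have $i_1<i_2<i_3<i_4$, and by (9) every critical time lies in $[i_3,i_4)$.

Let $\theta=\min\{1,\sigma_x(S)\}$. For $i_1\le j<i_2$, (8) with $T=S$ gives $\varepsilon_j\le-\theta$. For $i_3\le j<i_4$, (8) with $T=S+a+b$ gives
$$\varepsilon_j\le1-\sigma_x(S+a+b)\le\theta,$$
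because $\sigma_x(S)+\sigma_x(S+a+b)\ge1$. Put $Y'=Y-i_1-i_4+i_2+i_3$. Then (7) yields
$$w\cdot x\le(1-\theta)\,w[Y]+\theta\, w[Y'].$$

It remains to show that $Y'\in\mathcal F$. Only a set $T$ containing $a$ or $b$ can be violated.

*Case 1: $S\not\subseteq T$.* Apply (ii) with $X=S+b$ if $a\in T$, and with $X=S+a$ otherwise. This gives $\sigma_Y(T)\ge3$.

*Case 2: $S\subseteq T$, and $T$ contains just one of $a,b$.* Removing $i_1$ compensates for the one added element.

*Case 3: $S+a+b\subseteq T$.* A violation requires that $T$ be tight for $Y$, so that $i_4\le m$. It also requires that $T$ omit the type of $i_4$. Let $T'\supseteq S+a+b$ be the maximal tight set at time $i_4$. By (i), $T\cap T'$ is tight for $Y$. It receives no element from time $i_4$ on, so it was tight earlier. This contradicts (9).

Both $Y$ and $Y'$ are therefore candidates in the last step of the algorithm, and the theorem follows. ■

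## 6. Intersection of Two Systems

Let $\mathcal F_1,\mathcal F_2$ be independence systems on $E$, with rank functions $f_1,f_2$. Every common independent set has size at most
$$\tau=\min_{A\subseteq E}\{f_1(A)+f_2(E-A)\}.$$
For matroids this bound is attained [7]. By Theorems 6 and 10, we cannot treat systems of small defect by passing to nearby matroids. We use instead an auction that moves many elements in each of few iterations, so that the errors in (1) have little time to accumulate. It is modelled on the matching auction of Assadi, Liu and Tarjan [1]. For auctions on matroids, see Blikstad and Tu [3] and Huang and Kobayashi [8].

The algorithm has parameters $t$ and $\delta$. It maintains sets $E=U_0\supseteq U_1\supseteq\dots\supseteq U_t$ and a common independent set $I$. The set $I$ is partitioned into $I_0,\dots,I_{t-1}$, with $I_i\subseteq U_{i+1}$. We write $I_{\ge i}$ and $I_{<i}$ for the corresponding unions. Initially $I=U_1=\dots=U_t=\emptyset$.

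**Algorithm 2: The Batch Auction**

Repeat the following steps.

1. Put $Y_0=I$. For $i=1,\dots,t$, extend $Y_{i-1}$ to a maximal $\mathcal F_1$-independent subset $Y_i$ of $(E-U_i)\cup I$.
2. Choose $j$ with $|Y_{j+1}|-|Y_j|\ge\delta$. If there is none, output $I$ and stop.
3. Extend $I_{\ge j}$ to a maximal $\mathcal F_2$-independent subset $Z$ of $U_{j+1}$.
4. Take a maximal $A\subseteq U_j-U_{j+1}-I$ with $Y_j\cup A\in\mathcal F_1$ and $Z\cup A\in\mathcal F_2$.
5. Set $U_{j+1}\leftarrow U_j\cap\operatorname{sp}_2(Z\cup A)$ and $I_j\leftarrow I_j\cup A$.
6. For $i=j-1,\dots,0$, replace $I_i$ by a maximal subset of it for which $I_{\ge i}\in\mathcal F_2$.

The new $U_{j+1}$ contains both $A$ and the old $U_{j+1}$, and the new $I$ lies in $Y_j\cup A$. So the stated properties are preserved.

**Theorem 12.** *If $\mathcal F_1$ and $\mathcal F_2$ have defect at most $k$, where $k\ge1$, then they have a common independent set of size at least $\tau-27k^{1/4}\tau^{3/4}$. Given $k$ and independence oracles, such a set can be found in polynomial time.*

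**Proof.** We may assume $\tau\ge k$. Truncate both systems to sets of size at most $r=\tau$. This preserves $\tau$ and does not increase the defects. An algorithm can try every $r$ between $k$ and $n$ and keep the best result. Put $t=\lceil(r/k)^{1/4}\rceil$ and $\delta=3k+\sqrt{kr}$.

For disjoint $W,J$, let $\eta(W,J)=f_1(W)+|J|-f_1(W\cup J)$. Shrinking $J$ does not increase $\eta$. By (1), shrinking $W$ increases it by at most $k$. For $1\le i\le t$, define
$$W_i=(E-U_i)\cup I_{<i},\qquad a_i=\eta(W_i,I_{\ge i}),\qquad b_i=f_2(U_i)-|I_{\ge i-1}|.$$
Initially $a_i=b_i=0$. Consider one iteration, and denote the new values by primes. We have $U_i'\supseteq U_i$. We also have $W_i'\subseteq W_i$, since $A\subseteq E-U_i$ for $i>j$.

**Claim 1: $a_i'\le a_i+3k$.** For $i>j$, only $W_i$ changes. Let $i\le j$. Since $f_1(W_j\cup I)\le|Y_j|+k$ and $Y_j\cup A\in\mathcal F_1$, we have $\eta(W_j\cup I,A)\le k$. Hence $\eta(W_i\cup I,A)\le2k$, and
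$$a_i'\le\eta(W_i,I_{\ge i}\cup A)+k=a_i+\eta(W_i\cup I,A)+k\le a_i+3k.$$

**Claim 2: $b_i'\le b_i+k$.** Nothing changes for $i>j+1$. For $i=j+1$, use
$$f_2(U_{j+1}')\le|Z|+|A|+k\le f_2(U_{j+1})+|A|+k.$$
For $i\le j$, the set $I'_{\ge i-1}$ is a maximal $\mathcal F_2$-independent subset of $I_{\ge i-1}\cup A$. Its size is therefore at least $|I_{\ge i-1}|-k$.

**Claim 3: $\Phi=\sum_{i=1}^t\big(f_2(U_i)-f_1(W_i)\big)$ increases by at least $\delta-3k$.** No term decreases. Since $f_2(U_{j+1})\le|Z|+k$,
$$f_2(U'_{j+1})-f_2(U_{j+1})\ge|A|-k.$$
The maximality of $Y_j$ and of $A$ gives $W'_{j+1}\cup I\subseteq\operatorname{sp}_1(Y_j\cup A)$. So $f_1(W'_{j+1}\cup I)\le|Y_j|+|A|+k$, while $f_1(W_{j+1}\cup I)\ge|Y_j|+\delta$. Applying (1) to $W_{j+1}$ and $W'_{j+1}\cup I$ gives
$$f_1(W_{j+1})-f_1(W'_{j+1})\ge\delta-|A|-2k.$$
Adding the two displayed inequalities proves the claim.

Since $|\Phi|\le tr$, the number $N$ of completed iterations is at most $2t\sqrt{r/k}$. Each takes polynomial time.

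At termination, $f_1(W_i\cup I)\le|Y_t|+k\le|I|+t\delta+k$ for every $i$. By Claims 1 and 2,
$$\tau\le f_1(W_i)+f_2(U_i)=a_i+b_i+f_1(W_i\cup I)+|I_{i-1}|\le|I|+|I_{i-1}|+t\delta+k+4kN.$$
Choose $i$ with $|I_{i-1}|\le r/t$. As $k\le\sqrt{kr}$ and $t\le2(r/k)^{1/4}$, we obtain
$$\tau-|I|\le r/t+13t\sqrt{kr}\le27k^{1/4}r^{3/4}.\qquad■$$

## 7. Conclusion

Weakening the augmentation axiom by one element yields systems that can be as far from matroids as any independence system. This holds exactly in terms of the rank, and up to a constant factor in terms of the ground set. The distance stays unbounded even with an integral rank polytope and an exact greedy algorithm that postpones four decisions. On the other hand, the greedy guarantee and the intersection theorem extend, with small errors, to all systems of bounded defect.

We do not know whether the exponents in Theorems 11 and 12 are best possible. In particular, can the error in Theorem 12 be bounded in terms of $k$ alone?
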